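# How Deep Must One Mine? A Non-Elementary Depth Bound for Closed Network Patterns under Projected Frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

The RelLCM2 algorithm of Garriga, Khardon and De Raedt lists the frequent closed patterns of a network up to a depth bound. This paper asks how large that bound must be for the output to determine all frequent closed patterns and their frequencies. We use θ-subsumption, range-restricted closures, one binary predicate, and patterns without constants. For projected frequency, also known as minimum image support, the required depth on networks with $n$ objects is at least a tower of twos of height $\Omega(n)$, even for simple undirected graphs. It is nevertheless finite. For directed networks we bound it above and below by Graham–Rothschild numbers, up to elementary changes of argument and value. For relative frequency, exponential depth suffices.

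## 1 Introduction

Closed patterns are mined because they summarize the frequent patterns without loss. Garriga, Khardon and De Raedt (2013) carried this idea, together with the LCM algorithm (Uno et al., 2004), from item-sets to data given as a single network. Their algorithm, RelLCM2, can use either of two anti-monotonic measures.

- *Relative frequency* is the fraction of all assignments to the variables that satisfy the pattern.
- *Projected frequency* (Bringmann & Nijssen, 2008) counts the objects that each variable can be matched to, and takes the smallest count.

Under θ-subsumption, a finite network can have infinitely many frequent closed patterns. RelLCM2 therefore takes a depth bound, and its guarantee (Garriga et al., 2013, Theorem 34) is relative to that bound. Dries and Nijssen (2011) meet the same difficulty for tree patterns and add constraints that force a finite output.

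One would like to strengthen the guarantee by choosing the depth so that nothing is lost. That is, two networks with the same output up to that depth should have the same output at every depth. There is reason to expect a moderate answer. Homomorphism counts from patterns with $n$ variables identify a network with $n$ objects (Lovász, 1967). For patterns of fixed treewidth $k\ge3$, size $2^{O(n^{k+1})}$ reveals any difference in counts (Seppelt, 2024), and size $2^{\Omega(n^{k/2})}$ can be necessary (Lichter & Vinall-Smeeth, 2026). Smallest conjunctive queries fitting given examples have at most exponential size (ten Cate et al., 2023), or doubly exponential size when multiplicities are prescribed in binary (Barceló et al., 2026).

Projected frequency behaves very differently. We give two explicit networks with 39 objects each and exactly the same closed patterns. Every pattern with at most $2^{65536}$ variables has the same projected frequency in both. Yet some closed pattern has frequency 35 in one and 11 in the other. Every five further objects add a level to the tower.

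A tower of linear height also occurs for simple undirected graphs. On the other hand, a primitive recursive depth always suffices, and for directed networks the required depth is governed in both directions by the Graham–Rothschild numbers. For relative frequency, depth $2^{O(n^3\log^2 n)}$ suffices at every threshold.

Section 2 gives definitions and a construction shared by the lower bounds. Section 3 proves the tower bounds, Section 4 the relation to Ramsey numbers, and Section 5 the bound for relative frequency. Section 6 collects the results and their limits.

## 2 Problem Definition and Basic Tools

We write $[m]=\{1,\dots,m\}$, $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$. An *elementary* bound is one below a tower of exponentials of fixed height.

### 2.1 Patterns, Frequencies and Closures

A *network* $D$ is a finite non-empty set of objects with a binary relation $e$, and $|D|$ is the number of objects. It is *simple* if $e$ is symmetric and has no loops.

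A *pattern* $C$ is a finite non-empty set of atoms $e(x,y)$ whose arguments are variables. As is usual in graph mining, patterns cannot name individual objects. A *cover* of $C$ in $D$ is a substitution making all its atoms true, that is, a homomorphism. We say that $C$ *occurs* in $D$ if it has a cover.

Let $\mathrm{im}(C,x,D)$ be the set of values that covers give to $x$. For a pattern with $v$ variables,

$$\mathrm{projfreq}(C,D)=\min_x|\mathrm{im}(C,x,D)|,\qquad \mathrm{relfreq}(C,D)=|\mathrm{covers}(C,D)|/|D|^v .$$

A pattern is *frequent* if its frequency is at least a given threshold $t>0$.

The range-restricted closure, $\mathrm{closure}(C,D)$, consists of all atoms over the variables of $C$ that hold under every cover. A pattern is *closed* if it equals its closure. Taking the closure changes neither the variables nor the covers.

### 2.2 Sufficient Depth

Fix one of the two measures. Let $\mathrm{Out}(D,t,d)$ be the set of frequent closed patterns with at most $d$ variables, each recorded with its frequency. Up to renaming, these are the patterns listed by RelLCM2 with a bound of $d$ variables.

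**Definition 1 (Sufficient depth)** Depth $d$ is *sufficient for $n$* if, for all networks $D,D'$ with $n$ objects and all $t>0$, equality of $\mathrm{Out}(D,t,d)$ and $\mathrm{Out}(D',t,d)$ implies equality of the outputs at every depth. The least sufficient depth is denoted $\delta_{\rm proj}(n)$ or $\delta_{\rm rel}(n)$, according to the measure.

Adding isolated objects changes no cover, so $\delta_{\rm proj}$ is non-decreasing. A *witness* for $D,D',t$ is a pattern that is frequent in at least one of the networks and has different frequencies or different closures in them.

**Lemma 2** *The outputs at depth $d$ differ if and only if there is a witness with at most $d$ variables.*

*Proof.* Without such a witness the outputs are clearly equal. Conversely, suppose they are equal, and let $C$ have at most $d$ variables and be frequent in $D$. Then $\mathrm{closure}(C,D)$ is output for $D$, so it is closed and frequent in $D'$. Hence $C$ is frequent in $D'$ and $\mathrm{closure}(C,D')\subseteq\mathrm{closure}(C,D)$. By symmetry the closures coincide. The frequencies of $C$ are those recorded for this common closure, so they agree too. ■

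**Remark 3** Garriga et al. also allow bounds on the number of atoms or refinements. A bound $d$ of either kind permits at most $2d$ variables, so our lower bounds apply to these within a factor of two. Under object identity, depth $n$ trivially suffices.

### 2.3 Delay

We write $G+H$ for disjoint union and $G\times H$ for the direct product, in which a pair is an edge if it is an edge in both coordinates. Let $L$ be a single object with a loop, and put $G^0=L$. A polynomial with non-negative integer coefficients can then be evaluated at a network.

For a connected pattern, the numbers $|\mathrm{im}(C,x,\cdot)|$ add under $+$ and multiply under $\times$, as homomorphism counts do (Lovász, 1967). The projected frequency of any pattern is the minimum over its connected components.

**Definition 4 (Delay)** Let $A$ and $B$ be networks, and let $A_0$ be a subnetwork of $A$ to which $A$ has a homomorphism. The triple $(A,A_0,B)$ has *delay $d$* if:

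- **d1:** every pattern with at most $d$ variables and $\mathrm{projfreq}(C,A)\ge2$ occurs in $B$;
- **d2:** some pattern $Q$ does not occur in $B$, although each of its variables has an image in $A$ outside $A_0$.

Given such a triple, choose $I\subseteq[|B|]$ containing $|B|$ and all non-zero values of $|\mathrm{im}(C,x,B)|$. The choice $I=[|B|]$ always works. Write

$$\prod_{i\in I}(i-b)=\beta^+(b)-\beta^-(b),$$

where $\beta^+$ collects the terms with positive coefficients. Then $\kappa=\beta^+(0)\ge1$, while $\beta^-$ is a non-zero polynomial with $\beta^-(0)=0$. Define

$$D=A+A\times\beta^+(B)+A_0\times\beta^-(B),\qquad D'=A+A_0\times\beta^+(B)+A\times\beta^-(B).$$

Since $|B|\in I$, both networks have $n=|A|+(|A|+|A_0|)\,\beta^+(|B|)$ objects. They are simple if $A$, $A_0$ and $B$ are.

**Lemma 5** *Suppose $(A,A_0,B)$ has delay $d$. Then every pattern has the same closure in $D$ and $D'$. Projected frequencies agree on all patterns with at most $d$ variables, but not on all patterns. In particular, $\delta_{\rm proj}(n)>d$.*

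*Proof.* We first compare closures. Every summand of $D$ or $D'$ has the form $A\times B^j$ or $A_0\times B^j$. A pattern that does not occur in $A$ therefore occurs in neither network, and both closures contain all atoms.

Suppose $C$ occurs in $A$, and hence in $A_0$. Each network has at least two summands with $j=0$, so no atom joining different components of $C$ is implied. Consider an atom within a component $K$. If $K$ does not occur in $B$, the atom is implied exactly when it holds under all covers of $K$ in $A$. Otherwise, it is implied exactly when it holds under all covers of $K$ in $A$ and in $B$. Necessity holds because each network has a summand $A$ and a summand with $j\ge1$. The criterion is the same for $D$ and $D'$.

For frequencies it suffices to consider connected $C$. Let $a,a_0,b$ be the image sizes of a variable in $A,A_0,B$. Its image sizes in $D$ and $D'$ are

$$a+a\beta^+(b)+a_0\beta^-(b)\quad\text{and}\quad a+a_0\beta^+(b)+a\beta^-(b).$$

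If $C$ occurs in $B$, then $b\in I$ and these are equal. Otherwise $b=0$, and they are

$$(1+\kappa)a\quad\text{and}\quad a+\kappa a_0. \tag{1}$$

Suppose in this case that $C$ has at most $d$ variables. By d1, $\mathrm{projfreq}(C,A)\le1$. If it is 0, both frequencies are 0. If it is 1, then every variable has $a\ge a_0\ge1$ and some variable has $a=a_0=1$, so both frequencies are $1+\kappa$.

Finally, take a component of $Q$ that does not occur in $B$. All its variables have $a_0<a$. Applying (1) to a variable with least $a$ shows that its frequency is larger in $D$ than in $D'$. ■

## 3 projfreq: the Tower Lower Bound

### 3.1 Directed Networks

For $k\ge2$, let $Z_k$ be a directed cycle with one loop. Its objects are $0,\dots,k$, and its edges are $(0,0)$, $(0,k)$, and $(i,i-1)$ for $i\in[k]$. Let $K_q$ be the complete simple network on $q$ objects. A pattern occurs in $K_q$ exactly when it is $q$-colorable.

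The next proof reads the covers of a frequent pattern as identifiers, and then applies the color reduction of Cole and Vishkin (1986). We use its antichain form, known from colorings of iterated arc graphs (see Poljak, 1991), with an added blank letter.

**Lemma 6** *If $C$ has at most $\mathrm{tow}(k-1)$ variables and $\mathrm{projfreq}(C,Z_k)\ge2$, then $C$ is 4-colorable.*

*Proof.* Put $\gamma_1=4$ and $\gamma_{\ell+1}=\binom{\gamma_\ell}{\lfloor\gamma_\ell/2\rfloor}-1$, giving $4,5,9,125,\dots$. We have $\gamma_\ell\ge2\,\mathrm{tow}(\ell-1)$. This is immediate for $\ell\le3$, and then follows inductively from $\binom{2u}{u}-1\ge2^{u+1}$ for $u\ge4$.

Call two letters *compatible* if they are different or both 0. An *$\ell$-labeling* gives each variable $x$ a word $s(x)\in\{0,\dots,\gamma_\ell\}^\ell$ such that:

1. $s(x)$ is not all zero;
2. consecutive letters of $s(x)$ are compatible;
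3. $s_i(y)=s_{i+1}(x)$ for every atom $e(x,y)$ and every $1\le i<\ell$.

We first construct a $k$-labeling. Let the variables be $x_1,\dots,x_v$, where $v\le\gamma_k$. For each $j$ choose a cover $h_j$ in $Z_k$ with $h_j(x_j)\ne0$. For $i\in[k]$, let $s_i(x)$ be the least $j$ with $h_j(x)=i$, or 0 if there is none. Condition 1 holds by the choice of covers. Condition 2 holds because the non-zero letters of a word are distinct. Condition 3 holds because, for $1\le i<k$, an edge of $Z_k$ ends in $i$ if and only if it starts in $i+1$.

Next we turn an $(\ell+1)$-labeling into an $\ell$-labeling. Assign distinct sets $E_\alpha\subseteq[\gamma_\ell]$ of size $\lfloor\gamma_\ell/2\rfloor$ to the letters $\alpha\in\{0,\dots,\gamma_{\ell+1}\}$. Define

$$\varphi(0,0)=0,\qquad \varphi(\alpha,\alpha')=\min(E_\alpha\setminus E_{\alpha'})\quad(\alpha\ne\alpha').$$

If $\alpha,\alpha'$ are compatible and $\alpha',\alpha''$ are compatible, then so are $\varphi(\alpha,\alpha')$ and $\varphi(\alpha',\alpha'')$. Indeed, when both are non-zero, only the second belongs to $E_{\alpha'}$. Also, $\varphi$ vanishes only at $(0,0)$. Hence $s'_i(x)=\varphi(s_i(x),s_{i+1}(x))$ is an $\ell$-labeling.

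In the last step, the two variables of an atom carry words $\alpha\alpha'$ and $\alpha'\alpha''$. They receive compatible non-zero letters, that is, different elements of $[4]$. ■

Large frequent patterns behave differently. We use the shift graphs of Erdős and Hajnal (1968). Let $S_{k,N}$ be the pattern with an atom

$$e\big((a_1,\dots,a_k),(a_2,\dots,a_{k+1})\big)$$

for all $a_1<\dots<a_{k+1}$ in $[N]$.

**Lemma 7** *Every variable of $S_{k,N}$ has all $k+1$ objects of $Z_k$ as images. For every $q$, the pattern is not $q$-colorable once $N$ is large enough.*

*Proof.* The constant map to 0 is a cover. For $j\in[N]$, map each tuple to the position of $j$ in it, or to 0 if $j$ is absent. The displayed atom becomes $(i,i-1)$ if $j=a_i$ with $i\le k$, becomes $(0,k)$ if $j=a_{k+1}$, and becomes $(0,0)$ otherwise. These covers give every variable every value.

By Ramsey's theorem, for large $N$ every $q$-coloring of the $k$-subsets of $[N]$ is constant on the $k$-subsets of some $(k+1)$-set. That set gives a monochromatic atom. ■

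**Theorem 8** *Let $k\ge2$ and $q\ge4$. The networks*

$$D=(q+1)Z_k+K_q,\qquad D'=Z_k+qL+Z_k\times K_q$$

*have the same number of objects and the same closed patterns. Their projected frequencies agree on all patterns with at most $\mathrm{tow}(k-1)$ variables. Some closed pattern has projected frequency $(q+1)(k+1)$ in $D$ and $k+1+q$ in $D'$. In particular,*

$$\delta_{\rm proj}(5k+9)>\mathrm{tow}(k-1).$$

*Proof.* Regard $L$ as the loop of $Z_k$. By Lemmas 6 and 7, $(Z_k,L,K_q)$ has delay $\mathrm{tow}(k-1)$. By symmetry every non-empty image in $K_q$ has size $q$, so we may take $I=\{q\}$. Then $\beta^+(b)=q$ and $\beta^-(b)=b$, and Lemma 5 applies to the stated networks.

Take a component of $S_{k,N}$ that is not $q$-colorable. Formula (1), with $a=k+1$, $a_0=1$ and $\kappa=q$, gives the stated frequencies for it, and hence for its closure. For $q=4$ there are $5k+9$ objects. ■

**Example 9** The pair in the introduction is the case $k=6$, $q=4$. At any threshold from 12 to 35, the two networks have different sets of frequent closed patterns. Thus the loss concerns the patterns themselves as well as their recorded frequencies.

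### 3.2 Simple Networks

Lemma 6 depends on edge directions. To recover directions in an undirected graph, we pair $Z_k$ with one fixed graph that is rigid in a strong sense. The construction is a variation on the rigidity of random graphs (see Hell & Nešetřil, 2004).

We write $a\sim b$ for adjacency and $T[U]$ for an induced subgraph. We twice use the fact that a loopless digraph with out-degrees at most $r$ is $2r$-degenerate, and hence $(2r+1)$-colorable.

**Lemma 10** *For some $s$ there is a simple graph $T$ on $s$ vertices such that:*

- **t1:** *two distinct vertices have at most two common neighbors;*
- **t2:** *every independent set has fewer than $s/100$ vertices;*
- **t3:** *if a homomorphism $T[U]\to T$ has no fixed point, then $|U|<3s/100$.*

*Proof.* Choose edges independently with probability $p=s^{-0.9}$. The expected number of copies of $K_{2,3}$ or $K_4$ is at most $(s^5+s^4)p^6=o(1)$. Condition t2 fails with probability at most $2^s\exp(-\Omega(s^{1.1}))$.

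Fix a set $U$ with $|U|\ge s/100$ and a map $f$ from $U$ to its complement. First reveal the edges within the complement. If they contain no $K_4$, the pairs in $U$ that $f$ maps to edges form a $K_4$-free graph. By Turán's theorem there are at most $|U|^2/3$ such pairs. For $f$ to be a homomorphism, all the other $\Omega(s^2)$ pairs in $U$ must be non-edges, which has probability $\exp(-\Omega(s^{1.1}))$.

There are at most $(2s)^s$ choices of $U$ and $f$. So for large $s$ some graph satisfies t1 and t2 and admits no homomorphism of this kind.

Now let $f:T[U]\to T$ have no fixed point. Three-coloring the arrows $a\to f(a)$ gives $U'\subseteq U$ with $|U'|\ge|U|/3$ and $f(U')\cap U'=\emptyset$. Hence $|U'|<s/100$, which proves t3. ■

Fix such a $T$, and four colors distinct from its vertices. Define a simple network $B$ whose objects are the pairs $(a,u)$, where $a$ is a vertex of $T$ and $u$ is either a color or a vertex other than $a$. Objects $(a,u)$ and $(b,w)$ are adjacent exactly when all of the following hold:

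- $a\sim b$;
- if $u,w$ are both colors, then $u\ne w$;
- if $u,w$ are both vertices, then $u\sim b$ or $a\sim w$ or $u\sim w$.

**Lemma 11** *There is no homomorphism from $T$ to $B$.*

*Proof.* Suppose $a\mapsto(f(a),f'(a))$ is one. Then $f$ is an endomorphism of $T$, so by t3 it moves fewer than $3s/100$ vertices. By t2, $f'(a)$ is a color for fewer than $4s/100$ vertices. The set $W$ of remaining vertices has more than $93s/100$ elements.

Within $W$, draw an arrow from $a$ to each common neighbor of $a$ and $f'(a)$. By t1 the out-degrees are at most two, so some $U\subseteq W$ with $|U|\ge|W|/5$ spans no arrow. For an edge $ab$ in $U$, neither $f'(a)\sim b$ nor $a\sim f'(b)$ holds, so $f'(a)\sim f'(b)$. Thus $f'$ is a homomorphism $T[U]\to T$ without fixed points, contrary to t3. ■

**Theorem 12** *There is an $\varepsilon>0$ such that, for all large $n$, two simple networks with $n$ objects have the same closed patterns, and have projected frequencies that agree on all patterns with at most $\mathrm{tow}(\lfloor\varepsilon n\rfloor)$ variables but not on all patterns.*

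*Proof.* Order the vertices of $T$. Let $A$ have objects $(i,a)$ with $i\in Z_k$ and $a\in T$. Join $(i,a)$ and $(j,b)$ in both directions whenever $a<b$, $a\sim b$, and $(i,j)$ is an edge of $Z_k$. The objects $(0,a)$ induce a copy $A_0$ of $T$, and $(i,a)\mapsto(0,a)$ is a homomorphism. We show that $(A,A_0,B)$ has delay $\mathrm{tow}(k-1)$.

For d1, let $C$ have at most $\mathrm{tow}(k-1)$ variables and $\mathrm{projfreq}(C,A)\ge2$. List its covers as $(h_l,g_l)$, where $h_l$ takes values in $Z_k$ and $g_l$ in $T$. Call $x$ *pinned* if $g_l(x)$ does not depend on $l$.

Direct each atom between pinned variables from the smaller value of $g_1$ to the larger. Every $h_l$ is a cover of the resulting pattern in $Z_k$, and each pinned variable receives at least two values under these covers. By Lemma 6 we can properly 4-color the pinned variables.

Map a pinned variable $x$ to $(g_1(x),\text{its color})$. Map any other $x$ to $(g_1(x),g_l(x))$, where $l$ is least with $g_l(x)\ne g_1(x)$. Every atom satisfies the first two adjacency conditions of $B$. For an atom between unpinned $x$ and $y$, take the least $l$ at which either value changes. Then $g_l(x)\sim g_l(y)$ is one of the three alternatives in the last condition. So $C$ occurs in $B$.

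For d2, choose $N$ so that $S_{k,N}$ is not $|B|^{|T|}$-colorable. Let $Q$ have an atom $e((x,a),(y,b))$ for each atom $e(x,y)$ of $S_{k,N}$ and each edge $ab$ of $T$ with $a<b$. Each cover $h$ of $S_{k,N}$ in $Z_k$ gives a cover $(x,a)\mapsto(h(x),a)$ of $Q$ in $A$. By Lemma 7, every variable has an image outside $A_0$.

Suppose $g$ is a cover of $Q$ in $B$, and extend it arbitrarily to all pairs $(x,a)$. By the choice of $N$, some atom $e(x,y)$ of $S_{k,N}$ has $g(x,\cdot)=g(y,\cdot)$. This common function is a homomorphism $T\to B$, contrary to Lemma 11.

Since $T$ and $B$ are fixed, Lemma 5 gives simple networks with $O(k)$ objects. Adding isolated objects gives all large $n$. ■

## 4 projfreq: Graham–Rothschild Numbers

Graham and Rothschild (1971) proved that for $2\le k<m$ and $c\ge2$ there is an $N$ with the following property. For every $c$-coloring of the partitions of $[N]$ into $k$ blocks, some partition into $m$ blocks has all its $k$-block coarsenings of the same color. Let $\mathrm{GR}(k,m,c)$ be the least such $N$. It exceeds $m$ and has a primitive recursive upper bound (Shelah, 1988).

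We identify a partition with the surjection that numbers its blocks in order of their least elements. Such surjections are called *rigid*. The $k$-block coarsenings of a rigid $\pi:[N]\to[m]$ are the maps $\sigma\circ\pi$ with $\sigma:[m]\to[k]$ rigid.

### 4.1 The Lower Bound

**Lemma 13** *For $2\le k<m$ and $c\ge2$ there is an $n$, bounded by an elementary function of $k,m,c$, with $\delta_{\rm proj}(n)\ge\mathrm{GR}(k,m,c)-1$.*

*Proof.* Put $R=\mathrm{GR}(k,m,c)$ and $N=R-1$. Fix a $c$-coloring $\chi$ of the $k$-block partitions of $[N]$ for which the property above fails. Give a surjection $[N]\to[k]$ the color of its partition into fibers, and give all other maps color 1.

*The networks.* Let $f_1,\dots,f_r$ be all non-constant maps $[m]\to[k]$, with $f_r$ surjective. The network $G$ has *starts* $s_1,\dots,s_m$ and *ends* $1,\dots,k$. For each $i\in[m]$ and $p\in[r]$, it has a directed path $P(i,p)$ of length $p$ from $s_i$ to $f_p(i)$, with its own inner objects. Two properties follow.

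- **g1:** every directed walk of length $r$ goes from a start to an end;
- **g2:** every directed walk of length $p$ from a start to an end is some $P(i,p)$.

Let $F$ be the subnetwork of $G^N$ induced by the non-constant words. The *type* of a word $w$ consists of its set of letters and of the function $\phi\mapsto\chi(\phi\circ w)$, defined on all maps $\phi:G\to[k]$. Let $B$ have the types of words of $F$ as objects, with an edge from one type to another whenever $F$ has such an edge.

We show that $(G\times G,\Delta,B)$ has delay $R-2$, where $\Delta$ is the diagonal copy of $G$. A variable has two images in $G\times G$, or an image outside $\Delta$, exactly when it has two images in $G$.

*Condition d1.* Let $C$ have at most $N-1$ variables and $\mathrm{projfreq}(C,G)\ge2$. Choose one cover and, for each variable, a cover that differs from the first at that variable. Repeat covers to obtain $N$ of them. Together they map $C$ to $F$, and hence to $B$.

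*Condition d2.* Let $Q$ have a variable $y_\pi$ for each rigid $\pi:[R]\to[m]$, and a variable $z_u$ for each non-constant $u:[R]\to[k]$. Using fresh variables, add:

- a path of length $p$ from $y_\pi$ to $z_{f_p\circ\pi}$, for each $\pi$ and $p$;
- a path of length $r$ ending in $z_u$, for each $u$.

For $j\in[R]$, map the first kind of path onto $P(\pi(j),p)$, and the second onto some $P(i,r)$ with $f_r(i)=u(j)$. This is a cover in $G$. As $j$ varies, every variable takes at least two values.

Suppose $g$ is a cover of $Q$ in $B$, and let $S(x)$ be the letter set of $g(x)$. For an atom $e(x,x')$, every letter of $S(x)$ has a successor in $S(x')$, and every letter of $S(x')$ has a predecessor in $S(x)$. So along any directed path of $Q$, each letter extends to a walk through all the letter sets on the path. By g1, $S(y_\pi)$ consists of starts and $S(z_u)$ consists of ends.

Consider the path $x_0,\dots,x_p$ from $y_\pi$ to $z_{f_p\circ\pi}$. By g2, $S(x_j)$ consists of objects at position $j$ of the paths $P(i,p)$. Let $\phi_j$ send the object at position $j$ of $P(i,p)$ to $f_p(i)$, and be arbitrary elsewhere. Every edge of $G$ between positions $j$ and $j+1$ of these paths lies on one of them. Hence $\phi_j\circ w=\phi_{j+1}\circ w'$ whenever $(w,w')$ is an edge of $F$ with types $g(x_j),g(x_{j+1})$.

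Choose a word of type $g(y_\pi)$ and read it as a map $\rho:[N]\to[m]$. The letter set and color of $\phi\circ w$ depend only on the type of $w$. Following the path, $f_p\circ\rho$ therefore has the same letter set and color as the words of type $g(z_{f_p\circ\pi})$.

These words are non-constant, so every $f_p\circ\rho$ is non-constant. This forces $\rho$ to be surjective, since otherwise some $f_p$ would be constant on its range.

Color each rigid $u:[R]\to[k]$ with the color $\chi^*(u)$ of the words of type $g(z_u)$. For each $\pi$ we have found a surjection $\rho$ such that

$$\chi^*(\sigma\circ\pi)=\chi(\sigma\circ\rho)\quad\text{for all rigid }\sigma:[m]\to[k].$$

By the choice of $\chi$, these colors are not all equal. This contradicts the definition of $R$, and d2 follows.

Finally, $r\le k^m$, $|G|\le k+mr^2$, $|B|\le2^{|G|}c^{k^{|G|}}$ and $\beta^+(|B|)\le(2|B|)^{|B|}$. Lemma 5 gives the claim. ■

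### 4.2 The Upper Bound

We now use the Ramsey property to make homomorphisms regular, an idea developed by Bodirsky et al. (2013) and Klin et al. (2015). For a word $w$, let $\mathrm{first}(w)$ list its distinct letters in order of first appearance.

**Lemma 14** *Let $|\Sigma|=k\ge2$, $m\ge1$, $c\ge2$ and $N=\mathrm{GR}(k,m+k,c^{k^k})$. For every $\chi:\Sigma^N\to[c]$ there is a surjection $\pi:[N]\to[m]$ such that, for $w\in\Sigma^m$, the color $\chi(w\circ\pi)$ depends only on $\mathrm{first}(w)$.*

*Proof.* Color each rigid $\tau:[N]\to[k]$ by the function $u\mapsto\chi(u\circ\tau)$ on $\Sigma^k$. We obtain a rigid $\pi':[N]\to[m+k]$ such that $\chi(u\circ\sigma\circ\pi')$ does not depend on the rigid $\sigma:[m+k]\to[k]$. Let $\iota:[m+k]\to[m]$ be the identity on $[m]$ and 1 elsewhere, and put $\pi=\iota\circ\pi'$.

Suppose $\mathrm{first}(w)=a_1\dots a_j$. Pad this list with copies of $a_1$ to get $u\in\Sigma^k$. For $l\le m$, define $\sigma(l)$ by $w_l=a_{\sigma(l)}$. On the last $k$ positions, let $\sigma$ take the values $j+1,\dots,k$, followed by ones. Then $\sigma$ is rigid and $u\circ\sigma=w\circ\iota$. So $\chi(w\circ\pi)=\chi(u\circ\sigma\circ\pi')$ depends only on $u$. ■

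Write $\mathrm{ans}(C,x,y,D)$ for the set of pairs $(h(x),h(y))$ over all covers $h$.

**Lemma 15** *Let $D,D'$ have $n\ge2$ objects. Put $k=n^3$, $m=n^6$ and $N=\mathrm{GR}(k,m+k,n^{k^k})$. Let $\mathrm{projfreq}(C,D)=s\ge1$, and let $x,y$ be variables of $C$, possibly equal. Then some pattern $C^*$ with at most $n^N$ variables has $\mathrm{projfreq}(C^*,D)\ge s$, and has variables $x^*,y^*$ such that*

$$\mathrm{ans}(C^*,x^*,y^*,D)\supseteq\mathrm{ans}(C,x,y,D),\qquad \mathrm{ans}(C^*,x^*,y^*,D')\subseteq\mathrm{ans}(C,x,y,D').$$

*Proof.* Let $C^*$ have an atom $e(u,v)$ for each edge of $D^N$ between words with at least $s$ distinct letters. The coordinate projections are covers, so every variable has at least $s$ images in $D$.

Call a pair $(u,v)$ of its variables *good* if $\{(u_j,v_j):j\in[N]\}=\mathrm{ans}(C,x,y,D)$. Every good pair satisfies the first inclusion. Suppose none satisfies the second. Then each good pair has a cover $f_{u,v}$ of $C^*$ in $D'$ with

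$$(f_{u,v}(u),f_{u,v}(v))\notin\mathrm{ans}(C,x,y,D').$$

View triples of words as words over $\Sigma=D^3$. Put $\chi(u,v,w)=f_{u,v}(w)$ when this is defined, and use an arbitrary object of $D'$ otherwise. Lemma 14 gives $\pi$ and a function $\Phi$ with $\chi(W\circ\pi)=\Phi(\mathrm{first}(W))$ for all $W\in\Sigma^m$. Since $m\ge k$, $\Phi$ is defined on every non-empty list without repetitions.

List the covers of $C$ in $D$ as $h_1,\dots,h_M$. For a variable $z$, let $W_z$ be the word whose $j$-th letter is $(h_j(x),h_j(y),h_j(z))$. Define $g(z)=\Phi(\mathrm{first}(W_z))$.

Fix any atom of $C$, together with an atom containing $x$ and an atom containing $y$. Let $V$ be the set of their at most six variables. Delete from the list each cover that agrees on $V$ with an earlier one, and repeat the last remaining cover until the list has length $m$. This preserves $\mathrm{first}(W_z)$ for $z\in V$, and preserves the set of restrictions of covers to $V$.

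Composing the new list with $\pi$ gives $N$ covers, and hence a word $\hat z\in D^N$ for each $z\in V$. These words have at least $s$ distinct letters, so the three atoms become atoms of $C^*$. The pair $(\hat x,\hat y)$ is good, and

$$g(z)=\chi(\hat x,\hat y,\hat z)=f_{\hat x,\hat y}(\hat z)\qquad(z\in V).$$

Thus $g$ satisfies the chosen atom in $D'$, and $(g(x),g(y))\notin\mathrm{ans}(C,x,y,D')$. The atom was arbitrary, so $g$ is a cover of $C$ in $D'$. This is a contradiction. ■

Let $\mathrm{GR}^*(n)$ be the largest value of $\mathrm{GR}$ with all three arguments at most $n$.

**Theorem 16** *There is an elementary function $E$ such that, for all $n\ge3$,*

$$\delta_{\rm proj}(E(n))\ge\mathrm{GR}^*(n)-1\qquad\text{and}\qquad\delta_{\rm proj}(n)\le n^{\mathrm{GR}^*(E(n))}.$$

*In particular, $\delta_{\rm proj}$ has a primitive recursive upper bound.*

*Proof.* The first inequality follows from Lemma 13 and monotonicity. For the second, by Lemma 2 it suffices to show that Lemma 15 turns any witness $C$ into a witness $C^*$.

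Suppose the frequencies differ, say $s=\mathrm{projfreq}(C,D)>\mathrm{projfreq}(C,D')$. Then $s\ge t$. Choose $x=y$ with fewer than $s$ images in $D'$. The pattern $C^*$ has frequency at least $s$ in $D$ and less than $s$ in $D'$.

Otherwise $C$ is frequent in both networks, and some atom $e(x,y)$ is implied in only one, say $D'$. Then $C^*$ is frequent in $D$. By the two inclusions, it implies $e(x^*,y^*)$ in $D'$ but not in $D$. ■

## 5 relfreq: Exponential Depth

We use the theorem of Lovász (1967) that two non-isomorphic networks with $n$ objects receive different numbers of homomorphisms from some digraph with at most $n$ vertices. That digraph may be infrequent, so larger thresholds need a further argument. We use a rank bound of the kind familiar from weighted automata.

**Theorem 17** $\delta_{\rm rel}(n)\le2^{O(n^3\log^2n)}$.

*Proof.* Let $n\ge2$ and suppose $D,D',t$ have a witness. Then $t\le1$ and the networks are not isomorphic.

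If $t\le n^{-n}$, take the digraph given by Lovász's theorem and delete its isolated vertices. The resulting pattern has different frequencies in the two networks. It occurs in at least one, where its frequency is at least $n^{-n}$. So it is a witness with at most $n$ variables.

Now let $t>n^{-n}$. Some witness has different frequencies, because if only the closures differ we can add an atom implied in just one network. Choose such a witness $C$ with fewest variables, and assume it is frequent in $D$. We may assume that $D$ lacks one of its $n^2$ possible edges, since otherwise the single atom $e(x,y)$ is a witness.

Choose a maximal family of atoms of $C$ that each have two distinct variables and pairwise share none. Let it have $\mu$ atoms and variable set $X$. By independence, $(1-n^{-2})^\mu\ge t$, so $\mu<n^3\ln n$. Let $y_1,\dots,y_\ell$ be the other variables. By maximality, no atom joins two different ones.

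For $J\subseteq[\ell]$, let $C_J$ consist of the atoms over $X\cup\{y_j:j\in J\}$. An empty conjunction has frequency 1. Let $\Omega$ be the disjoint union of the sets of assignments of $X$ in $D$ and in $D'$. Conditioning on the assignment gives

$$\mathrm{relfreq}(C_J,D)-\mathrm{relfreq}(C_J,D')=\sum_{\omega\in\Omega}\lambda(\omega)\prod_{j\in J}p_j(\omega).$$

Here $p_j(\omega)$ is the fraction of values of $y_j$ that satisfy its atoms. The weight $\lambda(\omega)$ is 0 if an atom over $X$ fails, and otherwise is $\pm n^{-2\mu}$ according to the network.

Every $C_J$ is frequent in $D$. By minimality of $C$, the difference vanishes for proper subsets $J$, while it is non-zero for $J=[\ell]$. Therefore the matrix

$$M_{ij}=\sum_{\omega}\lambda(\omega)\,(p_1\cdots p_i)(\omega)\,(p_{j+1}\cdots p_\ell)(\omega)\qquad(0\le i,j\le\ell)$$

is triangular with non-zero diagonal. It is a sum of $|\Omega|$ matrices of rank at most one, so $\ell+1\le2n^{2\mu}$. Hence $C$ has fewer than $2\mu+2n^{2\mu}$ variables, and Lemma 2 completes the proof. ■

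## 6 Discussion

For both measures, the depth of RelLCM2 can be chosen from the number of objects alone so that the output loses nothing. The cost depends sharply on the measure, as Table 1 shows.

| Setting | Least sufficient depth |
|---|---|
| Object identity | at most $n$ |
| θ-subsumption, relative frequency | at most $2^{O(n^3\log^2 n)}$ |
| θ-subsumption, projected frequency, simple networks | at least $\mathrm{tow}(\Omega(n))$, with a primitive recursive upper bound |
| θ-subsumption, projected frequency, directed networks | at least $\mathrm{tow}(n/5-O(1))$, and bounded on both sides by Graham–Rothschild numbers |

Table 1: Results for one binary predicate and patterns without constants.

The remaining gap for directed networks is a question in Ramsey theory. By Theorem 16, $\delta_{\rm proj}$ is bounded by a tower of elementary height if and only if $\mathrm{GR}^*$ is. We have not proved the Graham–Rothschild lower bound for simple networks, and we do not know whether polynomial depth suffices for relative frequency. All the bounds concern the worst case, and the lower bounds use the assumption that patterns cannot name individual objects.
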